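\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{times}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Fam}{\mathcal{A}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\PP}{\mathcal{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator*{\argmin}{arg\,min}
\def\hat{\widehat}

\begin{document}

\title{Oracle Inequalities for Cross-Validated Tyler Estimators\\ with Geodesically Convex Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
D\"umbgen and Tyler (2016) regularize $M$-estimators of scatter with geodesically convex penalties and propose to tune them by leave-one-out cross-validation. We prove oracle inequalities for this proposal in the case of Tyler's loss and $n$ observations from a centered elliptical distribution in dimension $q$. Consider any $N$ geodesically convex penalties which are lower semicontinuous and bounded below, one of them being zero. Suppose that $n/q$ exceeds a universal constant and that $\log(nN)$ is small compared with $q$ and $n^{1/6}$. Then, with high probability, the selected leave-one-out fits have the smallest average Kullback--Leibler loss, up to a factor close to one and a remainder $q^{2/3}/n$ times powers of $\log(nN)$. The penalties need not be smooth or strongly convex, and the true scatter matrix is arbitrary. The same holds for the full-sample estimator if the best loss is at most one, or under a bound on condition numbers. We show that the exponent $2/3$ cannot be lowered. For $n<q$ we obtain inequalities with a larger remainder for all orthogonally invariant penalties with unique fits, under a condition on the true eigenvalues.
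\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:Introduction}

Robust estimation of a large scatter matrix usually calls for regularization. For Tyler's estimator \cite{Tyler_1987a} and other $M$-estimators, geodesic convexity, or g-convexity, is the natural requirement on a penalty \cite{Wiesel_2012,DT}. Existence, uniqueness and computation of the resulting estimators are now well understood, also for nonsmooth penalties and constraints \cite{DT,Yi_Tyler_2026}. These results do not say which penalty to use, or how much of it. D\"umbgen and Tyler \cite[Section~4.3]{DT} suggested leave-one-out cross-validation, because it can be applied to any penalty, and they supported it with a simulation. We ask whether it also \emph{works} for any g-convex penalty.

The available tuning theory concerns linear shrinkage. Plug-in rules are derived in \cite{Chen_etal_2011,Ollila_Tyler_2014}, and \cite{Couillet_McKay_2014} gives an asymptotically optimal rule by means of random matrix theory. A fast approximation of the leave-one-out criterion for linear shrinkage is developed in \cite{AbouMoustafa_2025}. We know of no oracle inequality for that criterion. General results on likelihood cross-validation \cite{vdLaan_etal_2004} need growing validation sets. In regression, leave-one-out tuning is known to be optimal for various linear estimators \cite{Li_1987,Patil_etal_2021}, and its accuracy as a risk estimate has been established for nonsmooth penalties with a ridge component \cite{Zou_etal_2024}. Related results on Stein's unbiased risk estimate are given in \cite{Bellec_Zhang_2021}.

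The present paper makes three contributions. The main one, in Section~\ref{subsec:Main}, is an oracle inequality with leading constant close to one for an arbitrary finite family of g-convex penalties. It requires that the sample size $n$ be at least a universal multiple of the dimension $q$, that $n$ and the family not be exponentially large, and that one candidate be reasonable, the unpenalized estimator being sufficient. Its remainder is $q^{2/3}/n$ up to logarithmic factors, and nothing in it depends on the penalties or on the true scatter matrix. In this generality it concerns the leave-one-out fits. We give three conditions under which it carries over to the estimator computed from the full sample.

Secondly, Section~\ref{subsec:Sharp} shows that the exponent $2/3$ belongs to the procedure itself. There is a g-convex penalty for which cross-validation loses this much when it chooses between just two values of the tuning parameter.

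Thirdly, Section~\ref{subsec:Small} treats small samples. A simpler argument gives a cruder inequality for any $n$, under an eigenvalue bound on the fits. For $n<q$ and orthogonally invariant penalties, this bound reduces to a condition on the true spectrum.

The main proof builds on several known ideas. Convexity makes penalized estimators stable \cite{Bousquet_Elisseeff_2002}, Tyler's objective function is curved near the truth \cite{Franks_Moitra_2020}, and stability can be exploited along a dyadic partition of the sample \cite{Feldman_Vondrak_2019,Bousquet_etal_2020}. We add a truncation of Tyler's loss which preserves g-convexity. We also replace worst-case stability with two coupled inequalities. One bounds the error of cross-validation by the total movement of the fits when blocks of data are deleted, and the other bounds this movement by that error. Solving them yields the exponent $2/3$.

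The proofs are collected in Section~\ref{sec:Proofs} and Appendix~\ref{sec:Auxiliary}.

\section{Background and Notation}
\label{sec:Background}

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_1$ for the nuclear norm, $\|\cdot\|_\infty$ for the operator norm, $\preceq$ for the Loewner order and $\cond(\cdot)$ for the condition number. Geodesics in the set of positive definite $q\times q$ matrices are the curves $s\mapsto B\exp(sA)B^\top$ with nonsingular $B$ and symmetric $A$. Such a curve has speed $\|A\|$, and the corresponding distance is denoted by $d_g$. A function is g-convex if it is convex along all geodesics; see \cite[Section~3]{DT}.

Throughout, the observations are
\[
	X_i \ = \ r_i\,\Sigma_o^{1/2}x_i, \quad 1\le i\le n,
\]
where $x_1,\ldots,x_n$ are independent and uniformly distributed on the sphere of radius $\sqrt q$ in $\R^q$. The nonzero scalars $r_i$ are arbitrary, and $\Sigma_o$ has eigenvalues $\sigma_1\ge\cdots\ge\sigma_q>0$. This includes all elliptical distributions centered at $0$ without an atom there. Tyler's loss is
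\[
	\ell(X,\Sigma) \ := \ q\log(X^\top\Sigma^{-1}X)+\log\det(\Sigma).
\]
It is scale-invariant in $\Sigma$, so we identify proportional matrices.

\begin{Definition}[Penalties]
A \emph{penalty} is a scale-invariant, g-convex and lower semicontinuous function $\pi$ with values in $(-\infty,\infty]$ which is bounded below and not identically $\infty$. It is \emph{orthogonally invariant} if it depends only on the eigenvalues of its argument.
\end{Definition}

Examples from \cite{DT} are nonnegative multiples of
\[
	\pi_0(\Sigma)=\log\tr(\Sigma)+\log\tr(\Sigma^{-1}),\quad
	\pi_1(\Sigma)=\log\tr(\Sigma^{-1}),\quad
	\pi_2(\Sigma)=\|\log(\Sigma)\|^2,
\]
written here for $\det(\Sigma)=1$. Nonsmooth functions such as $\log\cond(\Sigma)$ are allowed, and so are closed g-convex constraints such as a Kronecker product structure.

Let $\Fam$ be a nonrandom family of $N$ penalties, for instance the multiples $\alpha\pi$ of one penalty with $\alpha$ in a finite grid. For $\pi\in\Fam$, the \emph{fits} are
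\[
	\hat\Sigma_\pi := \argmin_\Sigma\Bigl\{\frac1n\sum_{j=1}^n\ell(X_j,\Sigma)+\pi(\Sigma)\Bigr\},\quad
	\hat\Sigma_{\pi,(i)} := \argmin_\Sigma\Bigl\{\frac1{n-1}\sum_{j\ne i}\ell(X_j,\Sigma)+\pi(\Sigma)\Bigr\}.
\]
For $n\ge q+2$ they exist and are unique almost surely, since the unpenalized objective functions are strictly g-convex and g-coercive on the matrices with determinant one \cite[Theorems~4.2 and 4.4]{DT}. The proposal of \cite{DT} is to select a minimizer $\hat\pi\in\Fam$ of
\[
	\mathrm{CV}(\pi) \ := \ \sum_{i=1}^n\ell(X_i,\hat\Sigma_{\pi,(i)}).
\]

We measure the quality of a matrix $\Sigma$ by
\[
	R(\Sigma) \ := \ \Ex\bigl[\ell(X,\Sigma)-\ell(X,\Sigma_o)\bigr],
\]
where the expectation is taken over a new observation $X$ only. This is twice the Kullback--Leibler divergence between the distributions of $X/\|X\|$ under $\Sigma_o$ and under $\Sigma$. Further let
\[
	\bar R(\pi) := \frac1n\sum_{i=1}^nR(\hat\Sigma_{\pi,(i)}),\qquad
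	V(\pi) := \frac1n\Bigl(\mathrm{CV}(\pi)-\sum_{i=1}^n\ell(X_i,\Sigma_o)\Bigr).
\]
Note that $\hat\pi$ minimizes $V$.

\begin{Remark}[The meaning of $\bar R$]
The mean of $\bar R(\pi)$ is the risk of the regularized estimator at sample size $n-1$. Moreover, $R$ is g-convex. By Jensen's inequality for barycenters \cite[Theorem~6.2]{Sturm_2003}, the minimizer of $\Sigma\mapsto\sum_id_g(\Sigma,\hat\Sigma_{\pi,(i)})^2$ has loss at most $\bar R(\pi)$. Thus any upper bound for $\bar R(\hat\pi)$ applies to a single estimator which can be computed from the data.
\end{Remark}

\section{Oracle Inequalities}
\label{sec:Results}

\subsection{Arbitrary penalties}
\label{subsec:Main}

\begin{Theorem}
\label{thm:main}
There are universal constants $c_0,C_0,C_1>0$ with the following property. Let $\delta\in(0,1]$ and $t\ge\log(nN)$ satisfy
\begin{equation}
\label{eq:range}
	q\ \ge\ C_0t \quad\text{and}\quad n\ \ge\ C_0\max\{q,(t/\delta)^6\},
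\end{equation}
and let
\[
	\Delta \ := \ C_1\,\frac{t^2(q^{2/3}+t)}{\delta n}.
\]
Then for any $\Sigma_o$ and any family $\Fam$ of $N$ penalties, the following statements hold simultaneously with probability at least $1-e^{-t}$.

\noindent\textbf{(a)} \ Every $\pi\in\Fam$ with $\min\{V(\pi),\bar R(\pi)\}\le c_0q$ satisfies
\[
	|V(\pi)-\bar R(\pi)| \ \le \ \delta\bar R(\pi)+\Delta .
\]

\noindent\textbf{(b)} \ If $0\in\Fam$, or if $\min_\pi\bar R(\pi)\le c_0q$, then
\[
	\bar R(\hat\pi) \ \le \ (1+\delta)\min_{\pi\in\Fam}\bar R(\pi)+\Delta .
\]

\noindent\textbf{(c)} \ If $0\in\Fam$, or if $\min_\pi R(\hat\Sigma_\pi)\le c_0q$, then
\[
	R(\hat\Sigma_{\hat\pi}) \ \le \ (1+\delta)\min_{\pi\in\Fam}R(\hat\Sigma_\pi)+\Delta ,
\]
provided that one of the following conditions holds, where $b_n:=\delta^2nq^{-2/3}$:
\begin{itemize}
\item[(i)] $\min_\pi R(\hat\Sigma_\pi)\le1$;
\item[(ii)] all penalties in $\Fam$ are orthogonally invariant, and $\cond(\Sigma_o)\le b_n/4$;
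\item[(iii)] all fits $\Sigma$ satisfy $\cond(\Sigma_o^{-1/2}\Sigma\Sigma_o^{-1/2})\le b_n$.
\end{itemize}
\end{Theorem}

The comparison is with the best penalty for the sample at hand. For instance, let $q\to\infty$ with $n\ge C_0q$ and $0\in\Fam$, and let $n$ and $N$ grow at most polynomially in $q$. Taking $t=\log(nN)$ and $\delta=1/t$ shows that
\[
	\bar R(\hat\pi)\big/\min_\pi\bar R(\pi) \ \to_p \ 1
\]
whenever, for some fixed $\eta>0$, the minimum exceeds $q^{2/3+\eta}/n$ with probability tending to one. For orientation, classical likelihood theory assigns a loss of about $D/n$ to a model with $D$ parameters. Here $D$ is of order $q^2$ for unrestricted matrices and of order $q$ even for diagonal ones.

The conditions in part~(c) have a single purpose. If a fit overestimates the scatter in some direction by a huge factor, then the data hardly constrain this factor, while $R$ still depends on its logarithm. That term cancels in $V-\bar R$, but not in $R(\hat\Sigma_\pi)-\bar R(\pi)$.

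\subsection{Sharpness of the remainder}
\label{subsec:Sharp}

\begin{Theorem}
\label{thm:lower}
There is a universal constant $C_2$ with the following property. For $q\ge C_2$, $n\ge q^{C_2}$ and $\Sigma_o=I_q$ there exists a penalty $\pi$ such that for $\Fam=\{\pi,n^2\pi\}$, with probability at least $1/3$,
\[
	R(\hat\Sigma_{\hat\pi}) \ \ge \ \frac{q^{2/3}}{6n}
	\quad\text{whereas}\quad
	R(\hat\Sigma_{n^2\pi}) \ \le \ n^{-3/2}.
\]
The same is true for $\bar R(\hat\pi)$ and $\bar R(n^2\pi)$.
\end{Theorem}

Sample sizes which are polynomial in $q$ are covered by \eqref{eq:range}. Hence the exponent $2/3$ in Theorem~\ref{thm:main} cannot be lowered, even at the price of a larger leading constant or further logarithmic factors.

\subsection{Small samples}
\label{subsec:Small}

For a positive definite matrix $\Sigma$ let
\[
	\kappa(\Sigma) \ := \ q\,\lambda_{\max}(\Sigma_o\Sigma^{-1})\big/\tr(\Sigma_o\Sigma^{-1}).
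\]
With all fits scaled to determinant one, we also define the observable quantity
\[
	d^2 \ := \ \max_{\pi\in\Fam}\ \frac1n\sum_{i=1}^nd_g(\hat\Sigma_\pi,\hat\Sigma_{\pi,(i)})^2 .
\]

\begin{Theorem}
\label{thm:small}
There are universal constants $C_0,C_1$ with the following property. Let $n\ge2$, and suppose that all fits exist and are unique almost surely. Let $\kappa\ge1$, $\delta\in(0,1]$, $t\ge\log(nqN)$ and $q\ge C_0\kappa t/\delta$. With probability at least $1-e^{-t}$, if all fits $\Sigma$ satisfy $\kappa(\Sigma)\le\kappa$, then
\begin{align*}
	\bar R(\hat\pi) \ &\le \ (1+\delta)\min_{\pi\in\Fam}\bar R(\pi)+C_1\kappa t^2/\delta,\\
	R(\hat\Sigma_{\hat\pi}) \ &\le \ (1+\delta)\min_{\pi\in\Fam}R(\hat\Sigma_\pi)+C_1\kappa(t^2+d^2)/\delta .
\end{align*}
If $n<q$ and all penalties are orthogonally invariant, then all fits satisfy
\[
	\kappa(\Sigma) \ \le \ q\sigma_1/(\sigma_{n+1}+\cdots+\sigma_q).
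\]
\end{Theorem}

For $n\le q/2$ the last bound is at most $2\cond(\Sigma_o)$. Thus for well-conditioned $\Sigma_o$ the first remainder is logarithmic, whatever the orthogonally invariant penalties are.

\begin{Remark}[Bounding $d$]
The objective functions defining $\hat\Sigma_\pi$ and $\hat\Sigma_{\pi,(i)}$ differ by a function whose geodesic gradient has norm at most $\sqrt2\,q/n$. Suppose that the penalties have second derivative at least $\lambda>0$ along the unit speed geodesics between these fits. Adding the two optimality inequalities gives $d\le\sqrt2\,q/(\lambda n)$. By the Hessian formulae in \cite[Lemma~4.8]{DT}, one may take $\lambda=2\alpha$ for $\alpha\pi_2$. For $\alpha\pi_0$, $\alpha\pi_1$ and the penalty $\alpha\exp(\pi_1-\pi_1(I_q))$ used in \cite[Section~6]{DT}, one may take $\lambda=\alpha/(qb)$, where $b$ is the largest condition number of the fits.
\end{Remark}

We have not optimized the constants, and the theorems give no numerical guarantee for moderate $q$. We do not know to what extent Theorem~\ref{thm:main} remains true for $n<C_0q$. Other loss functions and contaminated data are not treated here.

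\section{Proofs}
\label{sec:Proofs}

The letters $c,C$ denote positive universal constants which may change from line to line. They do not depend on $C_0$, which is chosen last and sufficiently large.

\subsection{Standardization and basic inequalities}

We represent $\Sigma$ by the multiple $K$ of $\Sigma_o^{1/2}\Sigma^{-1}\Sigma_o^{1/2}$ which lies in the set $\KK$ of positive definite matrices with trace $q$. Functions on $\KK$ are extended by scale invariance, and geodesics are rescaled to lie in $\KK$ when needed. This change of variables preserves g-convexity. For symmetric $M$ and $K\in\KK$ let
\[
	\zeta_i(M):=x_i^\top Mx_i-\tr(M),\quad
	u_i(K):=q\log(x_i^\top Kx_i/q),\quad
	\Lambda(K):=-\log\det(K).
\]
Then $\ell_i:=u_i+\Lambda$ equals $\ell(X_i,\Sigma)-\ell(X_i,\Sigma_o)$. We omit the index $i$ for a new observation $x$. Since $u\le\zeta$, we have $R=\Lambda+\Ex u\le\Lambda$. The scale-invariant extension of $\Lambda$ is the g-convex function $q\log(\tr(K)/q)-\log\det(K)$.

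We truncate $u_i$ from below by setting
\[
	v_i \ := \ \max\{u_i,-q\log2\} \ = \ qf(\zeta_i/q),\qquad f(z):=\log\max\{1+z,1/2\}.
\]
The point of this choice is that $v_i+\Lambda=\max\{\ell_i,\Lambda-q\log2\}$ is still g-convex. The function $f$ is $2$-Lipschitz, and for $z\ge-1$,
\begin{equation}
\label{eq:f}
	|f(z)-z|\le\min\bigl\{z^2,\,C(\sqrt{1+z}-1)^2\bigr\},\qquad |f'(z\,\pm)-1|\le2|z|.
\end{equation}

We shall use the Bures metric \cite{Bhatia_etal_2019},
\[
	\beta(K,K') := \min\bigl\{\|U-U'\| : U,U'\in\R^{q\times q},\ U^\top U=K,\ U'^\top U'=K'\bigr\},
\]
and $\beta(K):=\beta(K,I_q)$. For given $K,K'$ with geodesic midpoint $K_{1/2}$, let
\[
	J(F) \ := \ \bigl(F(K)+F(K')\bigr)/2-F(K_{1/2}).
\]
This is nonnegative for g-convex $F$. If $K$ minimizes $F$, then $F(K')-F(K)\ge2J(F)$. The next three lemmas are proved in Appendix~\ref{sec:Auxiliary}.

\begin{Lemma}[The Bures metric]
\label{lem:bures}
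Let $K,K'\in\KK$ and $\beta=\beta(K,K')$.

\noindent\textbf{(a)} \ $\beta(K)^2=\|K^{1/2}-I_q\|^2\le\Lambda(K)$ and $\|K\|_\infty^{1/2}\le1+\beta(K)$. Moreover,
\[
	\|K-K'\|\le\bigl(\|K\|_\infty^{1/2}+\|K'\|_\infty^{1/2}\bigr)\beta,\qquad
	\|K-K'\|_1\le2\sqrt q\,\beta,
\]
and $|(y^\top Ky)^{1/2}-(y^\top K'y)^{1/2}|\le\|y\|\beta$ for $y\in\R^q$.

\noindent\textbf{(b)} \ If $K,K'\succeq I_q/b$, then $|\Lambda(K)^{1/2}-\Lambda(K')^{1/2}|\le2\sqrt b\,\beta$.

\noindent\textbf{(c)} \ $K_{1/2}=(K+K'-W^\top W)/2$ for a matrix $W$ with $\|W\|\ge\beta$, and $J(\Lambda)\ge\|W\|^2/2$.
\end{Lemma}

\begin{Lemma}[One observation]
\label{lem:one}
Let $K,K'\in\KK$ and a symmetric matrix $M$ be fixed.

\noindent\textbf{(a)} \ $\Ex\zeta(M)=0$ and $\Ex\zeta(M)^2\le2\|M\|^2$. The sub-exponential norms of $\zeta(M)$ and of $v(K)-v(K')$ are at most $C\|M\|$ and $C\|K-K'\|$, respectively. Moreover, $|\Ex v(K)|\le2\|K-I_q\|^2/q$.

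\noindent\textbf{(b)} \ If $0\preceq M\preceq K$, $\|M\|_\infty\le\kappa$ and $\tr(M)\ge3q/4$, then
\[
	\mathbb P(x^\top Kx<2q/3)\le2e^{-cq/\kappa}
	\quad\text{and}\quad
	0\le\Ex v(K)-\Ex u(K)\le Cq^2e^{-cq/\kappa}.
\]
\end{Lemma}

\begin{Lemma}[A uniform law]
\label{lem:uniform}
Let $n\ge q$, $\omega\in[0,2/n]^n$ and $s>0$, and let $g:\R\to\R$ be $2$-Lipschitz. With probability at least $1-e^{-q}$,
\[
	\sup_{\|M\|_1\le s}\Bigl|\sum_{i=1}^n\omega_i\bigl(g(\zeta_i(M))-\Ex g(\zeta(M))\bigr)\Bigr| \ \le \ Cs\sqrt{q/n}.
\]
\end{Lemma}

\subsection{Proofs for Section~\ref{subsec:Main}}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Let
\[
	\epsilon:=\sqrt{q/n},\qquad a:=q/\sqrt n,\qquad \tau:=t^{3/2}/\sqrt n .
\]
By \eqref{eq:range}, the numbers $\epsilon$, $\tau$ and $1/q$ are as small as we please. Let $\gamma>0$ be a small universal constant, to be fixed in Steps~2 and 3, and let $\GG:=\{K\in\KK:\beta(K)^2\le\gamma q\}$. We may assume that $\epsilon^2\le\gamma$ and $\gamma q\ge1$. By Lemma~\ref{lem:bures}(a),
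\begin{equation}
\label{eq:onG}
	\|K-K'\| \ \le \ 4\sqrt{\gamma q}\,\beta(K,K')\quad\text{for } K,K'\in\GG.
\end{equation}
For $K\in\GG$, the matrix $M$ obtained by capping the eigenvalues of $K$ at one has trace $q-\|K-I_q\|_1/2\ge(1-\sqrt\gamma)q$. So Lemma~\ref{lem:one}(b) applies with $\kappa=1$. Together with Lemma~\ref{lem:one}(a) and $q\ge C_0\log n$, this shows that on $\GG$,
\begin{equation}
\label{eq:means}
	0\le\Ex v-\Ex u\le1/n,\qquad |\Ex v|\le32\gamma\beta^2,\qquad \beta^2\le\Lambda\le2R+2/n .
\end{equation}

\paragraph{Auxiliary fits.}
Let $m:=\lceil\log_2n\rceil$. For $0\le l\le m$ let $\PP_l$ be the partition of $[n]:=\{1,\ldots,n\}$ into consecutive blocks of length $2^l$, the last one possibly being shorter. Then $|\PP_l|\le2n2^{-l}$. For $B\in\PP_l$ with $l<m$ let $B^+\in\PP_{l+1}$ be the block containing $B$. Let $\BB$ consist of all these blocks and all subsets of $[n]$ with at most two elements. Define weights $\omega_i^\emptyset:=1/n$ and $\omega_i^B:=1_{[i\notin B]}/(n-1)$ for $B\ne\emptyset$. For $|B|\le1$, the fits of Section~\ref{sec:Background} minimize $L_B+\pi$, where $L_B:=\sum_i\omega_i^B\ell_i$.

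For $\pi\in\Fam$ and $B\in\BB$ let $K_B$ be the minimizer of
\[
	F_B \ := \ \sum_i\omega_i^Bv_i+\Lambda+\pi
	\ = \ \sum_i\omega_i^B(v_i+\Lambda)+\Bigl(1-\sum_i\omega_i^B\Bigr)\Lambda+\pi .
\]
This function is g-convex and has compact sublevel sets in $\KK$. For $|B|\ge2$ the minimizer is unique, because $\Lambda$ is strictly g-convex. For $|B|\le1$, all $v_i+\Lambda$ with $i\notin B$ would be affine on the geodesic between two minimizers. They could then not coincide with $\Lambda-q\log2$ on any subinterval, so they would equal $\ell_i$, contradicting the almost sure strict g-convexity of $L_B$. Thus $K_B$ is well-defined, and it depends only on $(x_i)_{i\notin B}$.

The function $F_*:=F_{[n]}=\Lambda+\pi$ and its minimizer $K_*$ are nonrandom. By Lemma~\ref{lem:bures}(c),
\begin{equation}
\label{eq:star}
	F_*(K)-F_*(K_*) \ \ge \ \beta(K,K_*)^2\quad\text{for all } K\in\KK.
\end{equation}
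We call $\pi$ \emph{regular} if $\beta(K_*)^2\le\gamma q/4$.

\paragraph{An event of high probability.}
Let $\xi_i:=v_i-\Ex v$, and let $c_1\le\gamma/100$ be a sufficiently small constant. We claim that with probability at least $1-e^{-t}$ the following hold for all $\pi\in\Fam$ and $B\in\BB$.
\begin{itemize}
\item[(E1)] $\|\sum_i\omega_i^B(x_ix_i^\top-I_q)\|_\infty\le C\epsilon$ and $\sup_{\KK}|\sum_i\omega_i^B\xi_i|\le C\epsilon q$.
\item[(E2)] $n^{-1}\sum_i|\zeta_i(M)|\le2\|M\|+C\epsilon\|M\|_1$ for all symmetric $M$.
\item[(E3)] $\sum_{i\in I}x_ix_i^\top\succeq cnI_q$ for all $I\subset[n]$ with $|I|\ge n/4$.
\item[(E4)] If $|B|\le1$ and $\Lambda(K)\le c_1q$, then $R(K)\ge\Lambda(K)/2$ and $L_B(K)\ge\Lambda(K)/2-C\epsilon q$.
\item[(E5)] If $|B|\le2$, $j\in B$ and $K_B\in\GG$, then $x_j^\top K_Bx_j\ge2q/3$.
\item[(E6)] If $B\in\PP_l$, and if $K'=I_q$ or (for $l<m$) $K'=K_{B^+}$, then
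\[
	\Bigl|\sum_{i\in B}\bigl(\xi_i(K_B)-\xi_i(K')\bigr)\Bigr| \ \le \ C\bigl(\sqrt{t2^l}+t\bigr)\|K_B-K'\|.
\]
\end{itemize}
Statements (E1) and (E2) follow from Lemma~\ref{lem:uniform} with $g(y)=y$, $qf(y/q)$ and $|y|$.

For (E3) take $g(y)=(\eta-1-y)^+$ and $M=ee^\top$ with unit vectors $e$. The density of $e^\top x$ is bounded by a universal constant, so $\Ex g(\zeta(M))\le C\eta^{3/2}$. Hence the fraction of indices with $(e^\top x_i)^2\le\eta/2$ is at most $C(\sqrt\eta+\epsilon/\eta)$, uniformly in $e$. This is at most $1/8$ for a suitable constant $\eta$, and (E3) follows.

For (E4) let $M=-\log(K)$. Then $\tr(M)=\Lambda\le q/4$, $\|M\|_1\le\Lambda+2q\le3q$, and $\|M\|^2+\|K-I_q\|^2\le C(\Lambda+\Lambda^2)$, because $\Lambda$ is the sum of $k-1-\log k$ over the eigenvalues $k$ of $K$. Jensen's inequality gives $u_i\ge-x_i^\top Mx_i$, whence
\[
	v_i-u_i \ \le \ (x_i^\top Mx_i-q\log2)^+ \ \le \ g(\zeta_i(M))
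	\quad\text{with } g(y):=(y-q/4)^+\le y^2/q .
\]
Thus $R\ge\Lambda+\Ex v-\Ex g(\zeta(M))\ge\Lambda-C(\Lambda+\Lambda^2)/q\ge\Lambda/2$. The bound for $L_B$ follows in the same way from (E1) and Lemma~\ref{lem:uniform} for this $g$.

For (E5) and (E6) we condition on $(x_i)_{i\notin B}$. We then use Lemma~\ref{lem:one} and Bernstein's inequality \cite[Theorem~2.8.1]{Vershynin_2018}. The total failure probability is at most $Cn^2N(e^{-cq}+e^{-10t})\le e^{-t}$. The rest of the proof is deterministic.

\paragraph{Step 1: Irregular penalties are poor, and cross-validation detects this.}
Let $|B|\le1$ and $c_0:=c_1/12$. The g-convex functions $R$ and $L_B$ vanish at $I_q$. Applying (E4) to a point with $\Lambda=c_1q$ on the geodesic from $I_q$ to $K$ shows that
\begin{equation}
\label{eq:far}
	\min\{R(K),L_B(K)\} \ \ge \ 4c_0q\quad\text{whenever }\Lambda(K)\ge c_1q .
\end{equation}
Suppose that the minimizer $K$ of $L_B+\pi=F_*+\sum_i\omega_i^Bu_i$ has $\Lambda(K)\le c_1q$. By \eqref{eq:star}, $u_i\le\zeta_i$, (E1) and (E4),
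\[
	\beta(K,K_*)^2 \le \sum_i\omega_i^B\bigl(u_i(K_*)-u_i(K)\bigr)
	\le C\epsilon q+\Lambda(K)-L_B(K) \le c_1q .
\]
Then $\beta(K_*)\le2\sqrt{c_1q}$, so $\pi$ is regular. Hence \eqref{eq:far} applies to all fits of an irregular penalty.

Next, $L_\emptyset-L_{\{i\}}=(\ell_i-L_{\{i\}})/n$. By optimality of the two fits, this function is at least as large at $\hat\Sigma_{\pi,(i)}$ as at $\hat\Sigma_\pi$. Its values at $\hat\Sigma_\pi$ sum to zero over $i$. Therefore $V(\pi)\ge n^{-1}\sum_iL_{\{i\}}(\hat\Sigma_{\pi,(i)})$, and
\begin{equation}
\label{eq:irregular}
	\min\bigl\{V(\pi),\bar R(\pi),R(\hat\Sigma_\pi)\bigr\} \ \ge \ 4c_0q\quad\text{if $\pi$ is irregular.}
\end{equation}
If $\pi=0$, each fit has $L_B\le0$. Then \eqref{eq:far} and (E4) give $R\le\Lambda\le C\epsilon q\le c_0q$. So in parts (b) and (c), the assumption $0\in\Fam$ implies the alternative one. In Steps 2 to 6, $\pi$ is regular.

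\paragraph{Step 2: All $K_B$ lie in $\GG$.}
Otherwise the geodesic from $K_*$ to $K_B$ contains a point $K$ with $\beta(K)^2=\gamma q$, and $F_B(K)\le F_B(K_*)$ by g-convexity. Then \eqref{eq:star}, (E1) and \eqref{eq:means} yield
\[
	\gamma q/4 \ \le \ \beta(K,K_*)^2 \ \le \ \sum_i\omega_i^B\bigl(v_i(K_*)-v_i(K)\bigr) \ \le \ (C\epsilon+64\gamma^2)q .
\]
This is false for $\gamma\le1/512$ and small $\epsilon$.

\paragraph{Step 3: Curvature.}
Let $K,K'\in\GG$ have finite penalty, let $W$ be as in Lemma~\ref{lem:bures}(c), and put $y_i:=x_i^\top Kx_i$, $y_i':=x_i^\top K'x_i$. By (E2) and \eqref{eq:onG}, the average of $|y_i-y_i'|$ is at most $C\sqrt{\gamma q}\,\beta(K,K')$. The same bound applies to the pairs $(K,I_q)$ and $(K',I_q)$. By Markov's inequality, all but at most $n/4$ indices satisfy
\[
	|y_i-y_i'|\le C\sqrt{\gamma q}\,\|W\|
	\quad\text{and}\quad
	|y_i-q|+|y_i'-q|\le C\gamma q\le q/4 .
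\]
For such an index let $s:=(y_i+y_i')/2$. Since $\tr(K_{1/2})\le q$ and $\log\det$ is affine on geodesics,
\begin{align*}
	J(v_i+\Lambda) \ &\ge \ q\log\sqrt{y_iy_i'}-q\log\max\bigl\{s-\|Wx_i\|^2/2,\ q/2\bigr\}\\
	&\ge \ q\min\bigl\{\|Wx_i\|^2/(2s),\ \log(3/2)\bigr\}-C(y_i-y_i')^2/q\\
	&\ge \ c\|Wx_i\|^2-C\gamma\|W\|^2 .
\end{align*}
In the last step we used $\|Wx_i\|^2\le2s$, which holds since $K_{1/2}$ is positive definite.

If $|B|\le n/2$, at least $n/4$ of these indices have weight $\omega_i^B\ge1/n$. All other terms of $F_B$ have $J\ge0$, so (E3) gives $J(F_B)\ge(c-C\gamma)\|W\|^2$. These constants do not depend on $\gamma$, and we now fix $\gamma$ so small that $c-C\gamma>0$. If $|B|>n/2$, the term $\Lambda$ has weight at least $1/3$, so $J(F_B)\ge\|W\|^2/6$. In both cases $F_B(K)-F_B(K_B)\ge c\beta(K,K_B)^2$ for $K\in\GG$. Adding two such inequalities eliminates the penalty: for $B,B'\in\BB$,
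\begin{equation}
\label{eq:stability}
	\beta(K_B,K_{B'})^2 \ \le \ C\sum_i(\omega_i^{B'}-\omega_i^B)\bigl(v_i(K_B)-v_i(K_{B'})\bigr).
\end{equation}

\paragraph{Step 4: The truncation is inactive at the actual fits.}
Let $|B|\le1$, $j\notin B$ and $B'=B\cup\{j\}$. Then $\sum_i|\omega_i^{B'}-\omega_i^B|\le2/n$. Moreover, $|v_i(K)-v_i(K')|\le3q\beta(K,K')$ by Lemma~\ref{lem:bures}(a). So \eqref{eq:stability} gives
\begin{equation}
\label{eq:onepoint}
	\beta(K_B,K_{B'}) \ \le \ C\epsilon^2 .
\end{equation}
With (E5) and Lemma~\ref{lem:bures}(a) it follows that $x_j^\top K_Bx_j>q/2$ for all $j\in[n]$. Thus $F_B=L_B+\pi$ near $K_B$. A local minimizer of a g-convex function is a global one, so $K_\emptyset$ and $K_{\{i\}}$ represent $\hat\Sigma_\pi$ and $\hat\Sigma_{\pi,(i)}$. Now define
\[
	Z_l \ := \ \frac1n\sum_{B\in\PP_l}\sum_{i\in B}\xi_i(K_B),\qquad 0\le l\le m.
\]
By \eqref{eq:means},
\begin{equation}
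\label{eq:Z0}
	|V(\pi)-\bar R(\pi)-Z_0| \ \le \ 1/n .
\end{equation}

\paragraph{Step 5: Two coupled inequalities.}
Let
\[
	r:=\beta(K_\emptyset),\quad \varrho:=r+r^2,\quad \beta_B:=\beta(K_B,K_\emptyset),\quad
	H:=\max_{l}\sum_{B\in\PP_l}\beta_B^2 .
\]
We first bound $Z_l$ in terms of $H$. By Lemma~\ref{lem:bures}(a),
\begin{align*}
	\|K_B-K_{B^+}\| \ &\le \ (2+2r+\beta_B+\beta_{B^+})(\beta_B+\beta_{B^+}),\\
	\|K_B-I_q\| \ &\le \ (2+r+\beta_B)(r+\beta_B).
\end{align*}
We insert these bounds in (E6), sum over $B\in\PP_l$ and apply the Cauchy--Schwarz inequality. Each block has at most two children, and $\xi_i(I_q)=0$. With $t_l:=\sqrt t+2^{-l/2}t$ we obtain
\begin{align*}
	|Z_l-Z_{l+1}| \ &\le \ Ct_l\bigl((1+r)\sqrt{H/n}+2^{l/2}H/n\bigr),\\
	|Z_l| \ &\le \ Ct_l\bigl((1+r)\sqrt{H/n}+2^{l/2}H/n+2^{-l/2}\varrho\bigr).
\end{align*}
Since $\sum_lt_l\le Ct^{3/2}$, telescoping gives
\begin{equation}
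\label{eq:first}
	|Z_k| \ \le \ Ct^{3/2}\bigl((1+r)\sqrt{H/n}+2^{l/2}H/n+2^{-l/2}\varrho\bigr)
	\quad\text{for } 0\le k\le l\le m.
\end{equation}

Now we bound $H$ in terms of the $Z_l$. Let $\bar v:=n^{-1}\sum_iv_i$. By \eqref{eq:f}, $|v_i(K)-\zeta_i(K-I_q)|\le C\|(K^{1/2}-I_q)x_i\|^2$. So (E1) and Lemma~\ref{lem:bures}(a) imply that
\begin{equation}
\label{eq:vbar}
	|\bar v(K)| \ \le \ C\bigl(a\beta(K)+\beta(K)^2\bigr).
\end{equation}
For $B\ne\emptyset$ we have $\sum_i(\omega_i^\emptyset-\omega_i^B)v_i=(\sum_{i\in B}v_i-\bar v)/(n-1)$. We sum \eqref{eq:stability} with $B'=\emptyset$ over $B\in\PP_l$ and use $\Ex v\le1/n$ on $\GG$. This yields
\begin{align}
	\sum_{B\in\PP_l}\beta_B^2 \ &\le \ C\Bigl(Z_l+\frac1n-\bar v(K_\emptyset)+\frac1n\sum_{B\in\PP_l}\bigl(\bar v(K_\emptyset)-\bar v(K_B)\bigr)\Bigr)\notag\\
	&\le \ C\bigl(|Z_l|+1/n+ar+r^2+a\sqrt{H/n}+H/n\bigr),
\label{eq:second}
\end{align}
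where the second step uses \eqref{eq:vbar} and $\beta(K_B)\le r+\beta_B$.

Inequality \eqref{eq:first} with $l=m$ shows that $\max_k|Z_k|\le C\tau(\sqrt H+H+\varrho)$. We insert this in \eqref{eq:second} and maximize over $l$. As $\tau$ and $1/n$ are small and $a/\sqrt n=\epsilon^2$, the terms involving $H$ can be absorbed, and
\begin{equation}
\label{eq:H}
	H \ \le \ C(\tau^2+r^2+ar+\epsilon^4).
\end{equation}
In particular $H\le Cn$, because $r^2\le q\le n$. Also $r^2\le2n^{-1}\sum_i\beta(K_{\{i\}})^2+2H/n$, so \eqref{eq:means} and \eqref{eq:H} give
\begin{equation}
\label{eq:r}
	r^2 \ \le \ C(\bar R(\pi)+1/n).
\end{equation}

We return to \eqref{eq:first} with $k=0$ and choose $l$ optimally. The minimum of $2^{l/2}H/n+2^{-l/2}\varrho$ over $0\le l\le m$ is at most $C(\sqrt{\varrho H/n}+H/n+\varrho/\sqrt n)$. Hence
\[
	|Z_0| \ \le \ C\tau(1+r)(\sqrt H+r) \ \le \ C\tau(1+r)\bigl(\tau+r+\sqrt{ar}+\epsilon^2\bigr).
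\]
If $r>1$, this is at most $C\tau(1+\sqrt a)r^2\le Ct^{3/2}n^{-1/4}r^2\le CC_0^{-1/4}\delta r^2$. If $r\le1$, Young's inequality bounds it, for any $\eta\in(0,1]$, by
\[
	\eta r^2+C\eta^{-1}\bigl(\tau^2+\tau^{4/3}a^{2/3}+\tau\epsilon^2\bigr).
\]
Here $\tau^2=t^3/n$ and $\tau\epsilon^2\le\tau^{4/3}a^{2/3}=t^2q^{2/3}/n$. We take for $\eta$ a small multiple of $\delta$ and write $\Delta_0:=t^2(q^{2/3}+t)/(\delta n)$. Then \eqref{eq:Z0} and \eqref{eq:r} show that
\begin{equation}
\label{eq:regular}
	|V(\pi)-\bar R(\pi)| \ \le \ (\delta/10)\bar R(\pi)+C\Delta_0\quad\text{if $\pi$ is regular.}
\end{equation}

\paragraph{Step 6: The full-sample fit.}
Let $b(\pi):=\max_{|B|\le1}\|K_B^{-1}\|_\infty$. By \eqref{eq:f}, Lemma~\ref{lem:one}(a) and \eqref{eq:onG}, for $K,K'\in\GG$,
\[
	|\Ex v(K)-\Ex v(K')| \le \frac2q\,\Ex\bigl[(|\zeta(K)|+|\zeta(K')|)\,|\zeta(K-K')|\bigr]
	\le C\bigl(\beta(K)+\beta(K')\bigr)\beta(K,K').
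\]
With Lemma~\ref{lem:bures}(b) and \eqref{eq:means} we get
\[
	|R(K_\emptyset)-R(K_{\{i\}})| \ \le \ C\beta_{\{i\}}\sqrt{b(\pi)\Lambda(K_{\{i\}})}+Cb(\pi)\beta_{\{i\}}^2+1/n .
\]
Averaging over $i$ bounds $|R(\hat\Sigma_\pi)-\bar R(\pi)|$ by $(\delta/20)\bar R(\pi)+Cb(\pi)H/(\delta n)+C/n$. If $b(\pi)\le b_n$, then by \eqref{eq:H} the middle term is at most
\[
	C\delta\bigl(\tau^2+q^{-2/3}r^2+q^{1/3}r/\sqrt n+q^{1/3}/n\bigr).
\]
Young's inequality and \eqref{eq:r} therefore give
\begin{equation}
\label{eq:refit}
	|R(\hat\Sigma_\pi)-\bar R(\pi)| \ \le \ (\delta/10)\bar R(\pi)+C\Delta_0
	\quad\text{if $\pi$ is regular and } b(\pi)\le b_n .
\end{equation}

We verify $b(\pi)\le b_n$ in three situations. First let $\min\{\bar R(\pi),R(\hat\Sigma_\pi)\}\le10$. Then some fit has $\Lambda\le21$, so its eigenvalues are at least $e^{-22}$. By \eqref{eq:onepoint} and Lemma~\ref{lem:bures}(a), $b(\pi)\le4e^{22}$, whereas $b_n\ge C_0$ by \eqref{eq:range}. Secondly, under (iii) it suffices to note that $\|K^{-1}\|_\infty\le\cond(K)$ on $\KK$.

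Thirdly, assume (ii) and let $|B|\le1$. Bounding each logarithm by its tangent shows that $K_B$ minimizes $\tr(KS)-\log\det(K)+\pi(K)$ over all positive definite $K$. Here
\[
	S \ := \ \sum_i\omega_i^B\,\frac{q\,x_ix_i^\top}{x_i^\top K_Bx_i} \ \preceq \ 4I_q
\]
by Step~4 and (E1). Thus $\Sigma:=\Sigma_o^{1/2}K_B^{-1}\Sigma_o^{1/2}$ minimizes $\tr(\Sigma^{-1}S')+\log\det(\Sigma)+\pi(\Sigma)$ for some $S'\preceq4\sigma_1I_q$. If $\Sigma$ had eigenvalues above $4\sigma_1$, capping them at this value would strictly decrease the sum of the first two terms. It would not increase $\pi$. Indeed, $\pi$ is a convex, symmetric and shift-invariant function of the log-eigenvalues, and after centering, the capped vector is majorized by the original one. Hence $\Sigma\preceq4\sigma_1I_q$ and $b(\pi)\le4\cond(\Sigma_o)\le b_n$.

\paragraph{Step 7: Conclusion.}
Part~(a) follows from \eqref{eq:irregular} and \eqref{eq:regular}. For the other parts note that $C\Delta_0$ is arbitrarily small and $c_0q$ arbitrarily large, by \eqref{eq:range}. Let $\pi\in\Fam$ satisfy $\bar R(\pi)\le2c_0q$. Then $\pi$ is regular, and $V(\hat\pi)\le V(\pi)<4c_0q$. So $\hat\pi$ is regular too, and \eqref{eq:regular} yields
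\begin{equation}
\label{eq:compare}
	\bar R(\hat\pi) \ \le \ \frac{1+\delta/10}{1-\delta/10}\,\bar R(\pi)+C\Delta_0 .
\end{equation}
This proves part~(b).

For part~(c) let $\pi$ minimize $R(\hat\Sigma_\pi)$. It is regular by \eqref{eq:irregular}, and \eqref{eq:refit} applies to it under each of the conditions (i)--(iii). Hence $\bar R(\pi)\le2c_0q$, and \eqref{eq:compare} holds. Under (i) this implies that $\bar R(\hat\pi)\le10$. So in all cases \eqref{eq:refit} applies to $\hat\pi$ as well. Combining the three inequalities proves the claim, because $(1+\delta/10)^2/(1-\delta/10)^2\le1+\delta$.
\end{proof}

\subsection{Proofs for Sections~\ref{subsec:Sharp} and \ref{subsec:Small}}

\begin{proof}[\bf Proof of Theorem~\ref{thm:lower}]
We construct a penalty whose fits clip each coordinate of the score. In the spirit of \cite{Stone_1977}, cross-validation then behaves like Stein's unbiased risk estimate, and the number of unclipped coordinates fluctuates too much. All limits refer to $q\to\infty$ with $n\ge q^{C_2}$ and $C_2$ sufficiently large.

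Let $E_1,\ldots,E_p$ be an orthonormal basis of the symmetric matrices with trace zero, so $p=q(q+1)/2-1$. In this proof we write $K=\exp(\sum_k\theta_kE_k)$ with $\theta\in\R^p$. Let $\nu:=2q/(q+2)$ and $h:=p^{-1/3}$, and define
\[
	\pi \ := \ \frac\nu4\|\theta\|^2+q^{-3}\sum_{k=1}^p\bigl(|\theta_k|-h/\sqrt{n\nu}\bigr)^+
\]
on the geodesic ball $\|\theta\|\le1/4$, and $\pi:=\infty$ elsewhere.

To check g-convexity, consider a unit speed geodesic $K_s=K^{1/2}e^{sA}K^{1/2}$ with $\tr(A)=0$ and $K$ in this ball. The first term of $\pi$ has second derivative at least $\nu/2$ \cite[Lemma~4.7]{DT}. For complex $s$ with $|s|\le1/4$ we have $\|K_s-I_q\|_\infty\le e^{1/2}-1<1$. So $\log(K_s)$ is analytic and bounded there, and Cauchy's estimate gives $|\theta_k''(0)|\le C\sqrt q$. Each summand in $\pi$ is a maximum of three functions with second derivatives at least $-C\sqrt q$. Since $q^{-3}p\sqrt q\to0$, the function $\pi$ is g-convex for large $q$.

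We have $|\ell_i(\theta)|\le q\|\theta\|$. Comparison with $\theta=0$ shows that all fits for $n^2\pi$ satisfy $\|\theta\|\le4q/n^2$. So their losses and $|V(n^2\pi)|$ are at most $4q^2/n^2\le n^{-3/2}$.

Now consider the fits $\theta_B$, $|B|\le1$, for $\pi$. We write $O_*(y)$ for terms bounded by $q^Cy$, uniformly in $B$ and $i$, on an event with probability tending to one. The first three derivatives of $\ell_i$ on the ball are $O_*(1)$. The gradient $w_i:=(x_i^\top E_kx_i)_k$ of $\ell_i$ at $0$ has mean zero and covariance $\nu I_p$, and the Hessian at $0$ has mean $(\nu/2)I_p$. By Chebyshev's inequality, the averages of the $w_i$, of these Hessians and of the $w_iw_i^\top$ are within $O_*(n^{-1/2})$ of their means. Let $\bar w:=n^{-1}\sum_iw_i$ and $z:=-\sqrt{n/\nu}\,\bar w$.

By g-convexity $L_B(\theta)\ge\nabla L_B(0)^\top\theta$, so $\theta_B=O_*(n^{-1/2})$. On a ball of this radius, $G_B:=L_B+\nu\|\theta\|^2/4$ satisfies
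\[
	\nabla G_B(\theta)=\bar w+\nu\theta+O_*(n^{-1}),\qquad \nabla^2G_B(\theta)=\nu I_p+O_*(n^{-1/2}).
\]
The gradient is smaller than $q^{-3}$. Hence the first order conditions force $\theta_B$ into the cube $[-h,h]^p/\sqrt{n\nu}$, with $-\nabla G_B(\theta_B)$ in the normal cone of this cube. If $T$ denotes coordinatewise projection onto $[-h,h]$, this implies that
\begin{equation}
\label{eq:clip}
	\sqrt{n\nu}\,\theta_B \ = \ T\bigl(z+O_*(n^{-1/2})\bigr).
\end{equation}
So $e_i:=\theta_{\{i\}}-\theta_\emptyset$ vanishes outside $I:=\{k:|z_k|\le h+q^{-5}\}$.

The two normal cone conditions give $e_i^\top(\nabla G_{\{i\}}(\theta_{\{i\}})-\nabla G_\emptyset(\theta_\emptyset))\le0$. Moreover, $\nabla G_{\{i\}}(\theta_\emptyset)-\nabla G_\emptyset(\theta_\emptyset)=-w_i/n+O_*(n^{-3/2})$. With $w_{i,I}:=(w_{ik})_{k\in I}$ it follows that $\|e_i\|\le\|w_{i,I}\|/(n\nu)+O_*(n^{-3/2})$. Therefore
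\[
	\sum_i\bigl(\ell_i(\theta_{\{i\}})-\ell_i(\theta_\emptyset)\bigr)
	\ \le \ \sum_i\frac{\|w_{i,I}\|^2}{n\nu}+O_*(n^{-1/2}) \ = \ |I|+O_*(n^{-1/2}).
\]
Expanding $nL_\emptyset(\theta_\emptyset)$ to second order and using \eqref{eq:clip}, we arrive at
\[
	nV(\pi) \ \le \ |I|-z^\top T(z)+\|T(z)\|^2/4+O_*(n^{-1/2}).
\]
Similarly, $nR(\theta_B)=\|T(z)\|^2/4+O_*(n^{-1/2})$.

We now use Yurinskii's coupling \cite[Chapter~10, Theorem~10]{Pollard_2002}. It states that a sum of independent centered vectors $y_i\in\R^p$ can be coupled to within $3\eta$ with a centered Gaussian vector of the same covariance, except with probability $CD(1+|\log D|/p)$, where $D=p\eta^{-3}\sum_i\Ex\|y_i\|^3$. Thus $\|z-g\|\le q^{-5}$ with probability tending to one, for a standard Gaussian vector $g$. As $pq^{-5}\to0$, also $I=\{k:|g_k|\le h\}$ with probability tending to one. Hence
\[
	nV(\pi) \ \le \ \sum_{k=1}^pY_k+o_p(1),\qquad Y_k:=1_{[|g_k|\le h]}-g_kT(g_k)+T(g_k)^2/4 .
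\]
Integration by parts shows that the first two terms of $Y_k$ cancel in expectation, so $p\,\Ex Y_k\sim p^{1/3}/4$. Further, $p\operatorname{Var}(Y_k)\sim2\phi(0)p^{2/3}$ with the standard normal density $\phi$, and $\Ex|Y_k|^3=O(h)$. By Lyapunov's theorem,
\[
	\mathbb P\Bigl(\sum_kY_k<-1\Bigr) \ \to \ \Phi\Bigl(-\frac1{4\sqrt{2\phi(0)}}\Bigr) \ > \ 0.38 .
\]
So $\hat\pi=\pi$ with probability at least $0.38-o(1)$. Finally, $nR(\theta_B)=(1+o_p(1))p^{1/3}/4$ uniformly in $B$, and $p^{1/3}/4\sim2^{-7/3}q^{2/3}$ with $2^{-7/3}>1/6$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:small}]
Note that $\kappa(\Sigma)=\|K\|_\infty$. If this is at most $\kappa$, then $\|K-I_q\|^2\le4\kappa\Lambda(K)$ by Lemma~\ref{lem:bures}(a). Lemma~\ref{lem:one} with $M=K$ then gives $0\le\Ex v(K)-\Ex u(K)\le1$ and
\begin{equation}
\label{eq:RLambda}
	|R(K)-\Lambda(K)| \ \le \ 8\kappa\Lambda(K)/q+1 \ \le \ (\delta/100)\Lambda(K)+1 .
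\end{equation}
Let $K$ represent $\hat\Sigma_{\pi,(i)}$, and condition on $(x_j)_{j\ne i}$. By the same lemma, except with probability $Ce^{-10t}$, the bound $\|K\|_\infty\le\kappa$ implies that $u_i(K)=v_i(K)$ and
\[
	|\ell_i(K)-R(K)| \ \le \ Ct\sqrt{\kappa\Lambda(K)}+1 \ \le \ (\delta/10)R(K)+C\kappa t^2/\delta .
\]
A union bound over $i$ and $\pi$ and averaging over $i$ yield the first inequality as in \eqref{eq:compare}.

The g-convex function $\Lambda$ has derivative $\tr((K-I_q)A)$ along $K^{1/2}e^{sA}K^{1/2}$ at $s=0$. So two fits $K,K'$ whose versions with determinant one have distance $s$ satisfy
\[
	|\Lambda(K)-\Lambda(K')| \ \le \ s\max\{\|K-I_q\|,\|K'-I_q\|\},
\]
whence $|\Lambda(K)^{1/2}-\Lambda(K')^{1/2}|\le2\sqrt\kappa\,s$. With \eqref{eq:RLambda} this gives $|R(\hat\Sigma_\pi)-\bar R(\pi)|\le(\delta/10)\bar R(\pi)+C(1+\kappa d^2/\delta)$, and the second inequality follows.

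For the last claim let $\Sigma$ be a fit, and let $\mathbb V$ be the span of the observations it uses. By uniqueness, $\Sigma$ is invariant under all orthogonal maps fixing $\mathbb V$ pointwise. So $\Sigma^{-1}$ leaves $\mathbb V$ invariant and acts on $\mathbb V^\perp$ as a scalar $k$. If it had an eigenvalue larger than $k$ on $\mathbb V$, exchanging this with one eigenvalue on $\mathbb V^\perp$ would not increase the objective function, contrary to uniqueness. Thus $\lambda_{\max}(\Sigma_o\Sigma^{-1})\le k\sigma_1$. Since $\dim(\mathbb V^\perp)\ge q-n$, we also have $\tr(\Sigma_o\Sigma^{-1})\ge k(\sigma_{n+1}+\cdots+\sigma_q)$.
\end{proof}

\appendix

\section{Proofs of the Auxiliary Results}
\label{sec:Auxiliary}

\begin{proof}[\bf Proof of Lemma~\ref{lem:bures}]
Let $U,U'$ attain the minimum defining $\beta$, and let $s_j,s_j'$ be their ordered singular values. Mirsky's inequality gives $\sum_j(s_j-s_j')^2\le\beta^2$. In particular $\beta(K)=\|K^{1/2}-I_q\|$, which also bounds $\|K\|_\infty^{1/2}-1$. As $\tr(K)=q$, we may write $\Lambda(K)=\sum_j\chi(s_j)^2$ with
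\[
	\chi(s):=\operatorname{sign}(s-1)\sqrt{s^2-1-2\log s}.
\]
Here $|\chi(s)|\ge|s-1|$, and consequently $0\le\chi'(s)\le1+1/s$. This proves $\beta(K)^2\le\Lambda(K)$ and part~(b). The remaining claims in part~(a) follow from $K-K'=U^\top(U-U')+(U-U')^\top U'$, from $\|U\|=\|U'\|=\sqrt q$ and from $(y^\top Ky)^{1/2}=\|Uy\|$.

For part~(c) write $K'=K^{1/2}e^AK^{1/2}$ and let $W:=K^{1/2}-e^{A/2}K^{1/2}$. Then $\|W\|\ge\beta$ and $W^\top W=K+K'-2K_{1/2}$. (Thus $\|W\|$ is one of the matrix Hellinger distances of \cite{Bhatia_Gaubert_Jain_2019}.) Finally,
\[
	J(\Lambda) \ = \ -q\log\bigl(1-\|W\|^2/(2q)\bigr) \ \ge \ \|W\|^2/2 .\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:one}]
Since $\zeta(I_q)=0$, we may assume that $\tr(M)=0$ in part~(a). Write $x=\sqrt q\,g/\|g\|$ with a standard Gaussian vector $g$. Then $\zeta(M)=\Ex(g^\top Mg\mid x)$. By Jensen's inequality, the variance and the sub-exponential norm of $\zeta(M)$ are bounded by those of $g^\top Mg$, which are $2\|M\|^2$ and at most $C\|M\|$. The claims about $v$ follow from $|v(K)-v(K')|\le2|\zeta(K-K')|$ and \eqref{eq:f}.

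For part~(b), the function $x\mapsto\|M^{1/2}x\|$ is $\sqrt\kappa$-Lipschitz and has second moment at least $3q/4$. Concentration on the sphere \cite[Theorem~5.1.4]{Vershynin_2018} gives the probability bound. If $e$ is a leading unit eigenvector of $K$, then $x^\top Kx\ge(e^\top x)^2$, so
\[
	0 \ \le \ v(K)-u(K) \ \le \ 1_{[x^\top Kx<q/2]}\ q\log\bigl(q/(e^\top x)^2\bigr).
\]
The logarithm has $L^2$-norm at most $C\log q$, and the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:uniform}]
We may assume that $g(0)=0$. Denote the supremum by $Y$, and let $\varepsilon_i$ be independent random signs. In this proof $\Ex$ refers to all random variables. By symmetrization and contraction \cite[Lemma~6.3 and Theorem~4.12]{Ledoux_Talagrand_1991} and the duality of $\|\cdot\|_1$ and $\|\cdot\|_\infty$,
\[
	\Ex e^{\lambda Y} \ \le \ \Ex\exp\Bigl(\frac{16\lambda s}{n}\Bigl\|\sum_i\varepsilon_i(x_ix_i^\top-I_q)\Bigr\|_\infty\Bigr)
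	\quad\text{for }\lambda>0.
\]
The operator norm is at most twice the maximum of $|\sum_i\varepsilon_i\zeta_i(ee^\top)|$ over $e$ in a $1/4$-net of the unit sphere, and such a net needs at most $9^q$ points. By Lemma~\ref{lem:one}(a), the right-hand side is therefore at most $2\cdot9^q\exp(C\lambda^2s^2/n)$ whenever $\lambda s\le cn$. For $\lambda:=c\sqrt{nq}/s$ we obtain $\Ex e^{\lambda Y}\le e^{Cq}$, and Markov's inequality yields the claim.
\end{proof}

\end{document}
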